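\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rpp}{\mathbb{R}_{>0}}
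\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hk}{\hat\kappa}
\newcommand{\hks}{\hat\kappa^\star}
\newcommand{\diag}[1]{\operatorname{diag}(#1)}
\newcommand{\length}[1]{\operatorname{length}(#1)}

\title{Hardness of handicap reduction for linear complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The running time bounds of interior point algorithms for Linear Complementarity
Problems (LCPs) depend on the handicap number $\hk(\mM)$ of the matrix. E.-Nagy and
V\'egh (2026) improved this dependence to $\hks(\mM)$, the infimum of the handicap
number over positive diagonal rescalings, but obtained no method for computing a good
rescaling. We show that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm
can find a rescaling that lowers the handicap number \emph{by any amount}. This holds
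even for rational $\Pm$-matrices of encoding length $L$ that are promised to satisfy
$\hk(\mM)\ge 2^{cL}$ and $\hks(\mM)\le 2^{-cL}$, where $c>0$ is an absolute constant.
Both exponents are best possible up to a constant factor. For the second one, this
follows from a polynomial-time algorithm that rescales any rational $\Pm$-matrix to
handicap number at most $\max\{\varepsilon,2^{O(L)}\hks(\mM)\}$.

Unless $\mathrm{NP}=\mathrm{RP}$, one cannot even compute in polynomial time a list of
rescalings of which at least one lowers the handicap number. This already holds for
$n\times n$ integer $\Pm$-matrices with entries bounded by $n^\delta$,
$\hk(\mM)\ge 2^{n^{1-\delta}}$ and $\hks(\mM)\le\delta$, for any fixed $\delta\in(0,1)$.
Under the same assumption, there are thus inputs of this kind that the algorithm of
E.-Nagy and V\'egh solves in polynomial time without ever trying a rescaling better
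than the identity.
\end{abstract}

\section{Introduction}
Given $\mM\in\R^{n\times n}$ and $q\in\R^n$, the Linear Complementarity Problem (LCP)
asks for vectors $x,s\in\R^n$ with
\begin{equation}\label{eq:LCP}\tag{LCP$(\mM,q)$}
s=\mM x+q\, ,\quad x^\top s=0\, ,\quad x,s\ge\0\, .
\end{equation}
Linear and convex quadratic programs lead to LCPs in which $\mM$ is positive
semidefinite (PSD). Throughout, this means $x^\top\mM x\ge0$ for all $x$, and symmetry
is not required. A second classical case is that of \emph{$\Pm$-matrices}, whose
principal minors are all positive. For these, a solution exists for every $q$, but no
polynomial-time algorithm is known to find it. See \cite{CPS} for background.

\paragraph{The handicap number}
Write $u\circ v$ for the coordinate-wise product of two vectors, and $p^+,p^-\ge\0$
for the positive and negative parts of a vector $p=p^+-p^-$. The \emph{handicap number}
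$\hk(\mM)$ is the least $\kappa\ge0$ such that
\begin{equation}\label{eq:handicap}
\|p^-\|_1\le(1+4\kappa)\,\|p^+\|_1\qquad\text{for all }p=x\circ(\mM x)\, ,\ x\in\R^n\, ,
\end{equation}
and it is $\infty$ if there is no such $\kappa$. It vanishes exactly for PSD matrices.
The matrices with finite handicap number are the \emph{sufficient} matrices
\cite{Valiaho}, and they include the $\Pm$-matrices. The interior point algorithm (IPA)
of Kojima, Megiddo, Noma, and Yoshise \cite{KMNY} solves \ref{eq:LCP} in time
polynomial in the input size and linear in $1+\hk(\mM)$. Ma, V\'egh, and Vladu
\cite{MVV} recently lowered the latter dependence to $\sqrt{1+\hk(\mM)}$. The handicap
number can be exponentially large, as de Klerk and E.-Nagy \cite{dKEN} showed. By
E.-Nagy and V\'egh \cite[revised version]{ENV}, it is at most $2^{O(L)}$ for a rational
sufficient matrix of encoding length $L$.

\paragraph{Reducing the handicap number by rescaling}
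A \emph{rescaling} is a vector $d\in\Rpp^n$. Multiplying $\mM$ and $q$ from the left by
$\diag{d}$ gives an equivalent LCP, whose handicap number may be much smaller. E.-Nagy
and V\'egh \cite{ENV} introduced the \emph{optimized handicap number}
\[
\hks(\mM)\coloneqq\inf\{\hk(\diag{d}\mM)\mid d\in\Rpp^n\}\, ,
\]
and solved sufficient LCPs in time polynomial in the input size and $\hks(\mM)$. Their
algorithm runs the Ellipsoid Method on the convex set of good rescalings. It calls an
IPA at the centre of the current ellipsoid, and each call either solves the LCP or
returns a cutting plane.

It would be simpler to compute a good rescaling once, and then use any IPA for any
right-hand side. The authors of \cite{ENV} point out that they have no such
preconditioner, although one exists in the linear programming setting that inspired
their work. There, Dadush, Huiberts, Natura, and V\'egh \cite{DHNV} compute in
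polynomial time a column rescaling that brings the condition number $\bar\chi$ down to
at most $n(\bar\chi^*)^3$, where $\bar\chi^*$ is its optimized value. For the handicap
number, the rescalings that make $\mM$ PSD are described by a semidefinite program
\cite{dKEN}.

\paragraph{Earlier hardness results}
Recognizing $\Pm$-matrices \cite{Coxson} and column sufficient matrices \cite{Tseng} is
coNP-complete. The closest work to ours is \cite{MVV}, which proves the same for
sufficient matrices. It also shows that approximating $1+4\hk(\mM)$ for triangular
$\Pm$-matrices is at least as hard as approximating Max-Cut. These results concern
recognition and evaluation, and leave the existence of a preconditioner open. Indeed,
a triangular $\Pm$-matrix is easily rescaled to a PSD matrix. Likewise, the
preconditioner of \cite{DHNV} exists even though $\bar\chi$ is NP-hard to approximate
within exponential factors \cite{Tuncel}.

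\subsection{Our contributions}
We consider the weakest guarantee that a preconditioner could offer.
\begin{definition}
A rescaling $d\in\Rpp^n$ is \emph{improving} for $\mM$ if $\hk(\diag{d}\mM)<\hk(\mM)$.
\end{definition}
Column scalings give no additional power, by Lemma~\ref{lem:basic}(a) below. Our main
result is that an improving rescaling is hard to find, even when the best rescaling
takes the handicap number from exponentially large to exponentially small. In all our
hardness results, the algorithm has to be correct and fast only on matrices that
satisfy the stated assumptions.

\begin{restatable}{theorem}{mainhard}\label{thm:main}
There is an absolute constant $c>0$ for which the following holds. Unless
$\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds an improving rescaling for
every $\Pm$-matrix $\mM\in\Q^{n\times n}$ that satisfies
\[
\hk(\mM)\ge 2^{cL}\quad\text{and}\quad\hks(\mM)\le 2^{-cL}\, ,\qquad
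\text{where }L=\length{\mM}\, .
\]
Under the Exponential Time Hypothesis, no algorithm does so in time
$2^{o(n)}\mathrm{poly}(L)$. Both statements remain true if the exact value of
$\hk(\mM)$ is part of the input.
\end{restatable}

In particular, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time preconditioner
achieves a handicap number polynomial in $L$ and $\hks(\mM)$, so the result of
\cite{DHNV} has no analogue here. The two settings differ in the following way. In
\cite{DHNV}, any circuit through $i$ and $j$ bounds the ratio $d_i/d_j$ of a good
rescaling from both sides, and such a circuit is easy to find. A vector $x$ with
$x\circ(\mM x)$ supported on $\{i,j\}$ bounds this ratio from one side only. In our
instances, it is hard to tell on which side the decisive bound lies.

Let us sketch the proof. We encode a Boolean formula in a PSD block that acts as an
amplifier. If the formula is satisfiable, the block can multiply a signal by a large
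factor $\gamma$ while all of its own products $x_i(\mM x)_i$ remain zero. Otherwise, it
damps every signal by a factor $\gamma$, up to an error that a handicap number of
$1/\gamma$ absorbs. Given two formulas of which exactly one is satisfiable, we join two
coordinates by the two blocks, one in each direction. Amplification and damping cancel
around the cycle, and hence $\hks(\mM)\le1/\gamma$. Without rescaling,
$1+4\hk(\mM)$ equals $\gamma^2$ exactly, and this value is attained by a vector whose
products vanish outside the two coordinates. Every improving rescaling must therefore
tilt these coordinates in the correct direction, which identifies the satisfiable
formula. Selman's argument on selective sets \cite{Selman} then gives
$\mathrm{P}=\mathrm{NP}$.

The signals are the coordinates $x_i\pm(\mM x)_i$ of the Cayley transform, which also
underlies Rump's characterization of $\Pm$-matrices \cite{Rump} used in \cite{MVV}.
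Adding up gain inequalities around a cycle is the small-gain argument of control theory
\cite{Zames}.

\medskip

The exponent in the assumption $\hk(\mM)\ge2^{cL}$ is optimal up to the constant,
because $\hk(\mM)\le2^{O(L)}$. Our second result shows that the same is true for the
assumption on $\hks(\mM)$.

\begin{restatable}{theorem}{approxalg}\label{thm:alg}
Given a $\Pm$-matrix $\mM\in\Q^{n\times n}$ with $L=\length{\mM}$ and a rational
$\varepsilon\in(0,1)$, one can find in time polynomial in $L$ and
$\length{\varepsilon}$ a rescaling $d$ with
\[
\hk(\diag{d}\mM)\le\max\left\{\varepsilon,\ 2^{56L}\,\hks(\mM)\right\}\, .
\]
\end{restatable}

Thus, for $\Pm$-matrices, the promise $\hks(\mM)\le2^{-57L}$ allows us to reach
handicap number $2^{-L}$ in polynomial time, whereas under the promise
$\hks(\mM)\le2^{-cL}$ any improvement is hard. Moreover, the factor $2^{56L}$ cannot be
replaced by $2^{cL}$ unless $\mathrm{P}=\mathrm{NP}$. We have not optimized the
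constants.

\medskip

The matrices in the proof of Theorem~\ref{thm:main} have a few very long entries. Also,
one of two explicit rescalings is good for them, and an LCP solver could simply try
both. The next theorem removes both features. For $\delta\in(0,1)$, let $\cC_\delta$ be
the class of $\Pm$-matrices $\mM\in\Z^{n\times n}$, for arbitrary $n$, such that
\[
\max_{i,j}|\mM_{ij}|\le n^\delta\, ,\qquad\hk(\mM)\ge2^{n^{1-\delta}}\, ,\qquad
\hks(\mM)\le\delta\, .
\]

\begin{restatable}{theorem}{listhard}\label{thm:list}
Fix $\delta\in(0,1)$.
\begin{enumerate}[(i)]
\item Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds an improving
rescaling for every $\mM\in\cC_\delta$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm outputs,
for every $\mM\in\cC_\delta$, a list of rescalings that contains an improving one with
probability at least $1/2$.
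\end{enumerate}
\end{restatable}

For part (ii), we turn a formula with a unique satisfying assignment into a matrix such
that the whole assignment can be read off from any improving rescaling. The rescalings
tried by the algorithm of \cite{ENV} form a list as in (ii), which has the following
consequence.

\begin{corollary}\label{cor:env}
Assume $\mathrm{NP}\neq\mathrm{RP}$. Fix $\delta\in(0,1)$ and a polynomial-time
computable map $\mM\mapsto q(\mM)\in\Q^n$. The algorithm of \cite{ENV} solves
$\mathrm{LCP}(\mM,q(\mM))$ in polynomial time for $\mM\in\cC_\delta$. Yet for
infinitely many $\mM\in\cC_\delta$, every rescaling $d$ that it tries satisfies
$\hk(\diag{d}\mM)\ge\hk(\mM)\ge2^{n^{1-\delta}}$.
\end{corollary}

On these inputs, the algorithm succeeds only because its IPA subroutine may terminate
on a matrix of huge handicap number. No polynomial-time rule for choosing the
rescalings can ensure that the subroutine ever receives a better matrix.

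\paragraph{Organization}
Section~\ref{sec:prelim} collects notation and known results. Section~\ref{sec:ring}
constructs the hard matrices and determines their handicap numbers.
Section~\ref{sec:hard} derives Theorems~\ref{thm:main} and~\ref{thm:list} and
Corollary~\ref{cor:env}. Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}, and
Section~\ref{sec:conclusion} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$. The unit vectors are $e^i$, the all-ones vector is $\1$,
and the identity matrix is $\mI$, with dimensions given by the context. The spectral
norm of a matrix is $\|\cdot\|_2$.

\paragraph{$\Pm$-matrices and the handicap number}
We use the standard sign characterization of $\Pm$-matrices.
\begin{lemma}[{\cite[Theorem 3.3.4]{CPS}}]\label{lem:P}
A square matrix $\mM$ is a $\Pm$-matrix if and only if $x=\0$ is the only vector with
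$x\circ(\mM x)\le\0$.
\end{lemma}
A rescaling $d$ replaces the vector $p$ in \eqref{eq:handicap} by $d\circ p$. We also
need two elementary facts.
\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item For $\alpha>0$ and a positive diagonal matrix $\mD$, we have
$\hk(\alpha\mM)=\hk(\mD\mM\mD)=\hk(\mM)$.
\item The handicap number of a block diagonal matrix is the maximum of the handicap
numbers of its blocks.
\end{enumerate}
\end{lemma}
\begin{proof}
The three matrices in (a) give the same set of vectors $p$ in \eqref{eq:handicap}. In
(b), the lower bound follows by taking $x$ supported on one block, and the upper bound
by adding the inequalities \eqref{eq:handicap} of the blocks.
\end{proof}

\paragraph{Encoding length}
An integer $a$ has encoding length $1+\lceil\log_2(|a|+1)\rceil$. For a rational number
we add the lengths of the numerator and the denominator, and for a matrix we add the
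lengths of the entries. Let $\mM\in\Q^{n\times n}$ and $L=\length{\mM}$. Then
\begin{equation}\label{eq:length}
n^2\le L\qquad\text{and}\qquad\prod_{i,j}\left(1+|\mM_{ij}|\right)\le2^L\, .
\end{equation}
The product of all denominators is at most $2^L$, so every nonzero minor of $\mM$ has
absolute value at least $2^{-L}$.

\paragraph{Sign systems}
A \emph{sign system} is an integer matrix $\mF$ with $m\ge2$ columns, one of whose rows
is $(e^1-e^m)^\top$. It is \emph{solvable} if $\mF\sigma=\0$ for some
$\sigma\in\{\pm1\}^m$. We put
\[
\phi(\mF)\coloneqq\sum_{i,j}|\mF_{ij}|\qquad\text{and}\qquad
\gamma_0(\mF)\coloneqq16\,m\,\phi(\mF)^2\, .
\]
Note that $\gamma_0(\mF)\ge128$. For a Boolean formula $\psi$, let $|\psi|$ be the
number of occurrences of variables and connectives.

\begin{lemma}\label{lem:encode}
From a Boolean formula $\psi$ one can compute in polynomial time a sign system
$\mF_\psi$ that is solvable if and only if $\psi$ is satisfiable. Both its number of
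columns and $\phi(\mF_\psi)$ are $O(|\psi|)$.
\end{lemma}
\begin{proof}
Write $\psi$ as a circuit with $O(|\psi|)$ NAND gates, whose output is a gate. Take a
coordinate $\sigma_1$, one coordinate for each variable, and two coordinates
$\sigma_g,\sigma_{g'}$ for each gate $g$. Order them so that $\sigma_m$ is the
coordinate $\sigma_g$ of the output gate. Impose $\sigma_1=\sigma_m$ and, for each gate
$g$ with inputs $a$ and $b$,
\[
\sigma_a+\sigma_b+2\sigma_g-\sigma_{g'}=\sigma_1\, .
\]
Solutions come in pairs $\pm\sigma$, so we may assume $\sigma_1=1$, and we read $1$ as
true. For $\sigma_a+\sigma_b=2,0,-2$, the equation holds precisely if
$(\sigma_g,\sigma_{g'})=(-1,-1),(1,1),(1,-1)$, respectively. Hence the solutions
correspond to the evaluations of the circuit with output true.
\end{proof}

\begin{theorem}[Valiant and Vazirani \cite{VV}]\label{thm:VV}
Suppose that a randomized polynomial-time algorithm, given any Boolean formula with
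exactly one satisfying assignment, finds this assignment with probability at least
$1/2$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

We use the Exponential Time Hypothesis through its consequence that 3-SAT instances
with $s$ clauses cannot be decided in time $2^{o(s)}$ \cite{IPZ}.

\section{Matrices with a hidden rescaling}\label{sec:ring}
In this section, we construct the matrices used in both hardness results. Their
properties are summarized in Proposition~\ref{prop:ring}.

\subsection{Encoding a sign system in a PSD matrix}
Let $\mK$ be the skew-symmetric $m\times m$ matrix with
$\mK_{ij}=\operatorname{sgn}(i-j)$, and let $\mW\coloneqq\mI+\mK$. All entries of $\mW$
are $\pm1$. For $x\in\R^m$, put $w\coloneqq\mW x$ and $w_0\coloneqq-w_m$. Then
$w_i=\sum_{j\le i}x_j-\sum_{j>i}x_j$ for $i=0,\dots,m$. Therefore, for $i\in[m]$,
\begin{equation}\label{eq:w}
x_i=\frac{w_i-w_{i-1}}2\, ,\qquad(\mK x)_i=\frac{w_i+w_{i-1}}2\, ,\qquad
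4x_i(\mK x)_i=w_i^2-w_{i-1}^2\, .
\end{equation}
In particular, $\mW$ is nonsingular and $x_1=(w_1+w_m)/2$. For a sign system $\mF$ with
$m$ columns, we define the integer matrix
\[
\mA(\mF)\coloneqq\mK+\mW^\top\mF^\top\mF\,\mW\, .
\]
Its entries have absolute value at most $1+\phi(\mF)^2$. It is PSD, because
$x^\top\mA(\mF)x=\|\mF w\|_2^2$.

\begin{lemma}\label{lem:block}
Let $\mF$ be a sign system with $m$ columns, $\mA=\mA(\mF)$, and $\phi=\phi(\mF)$.
\begin{enumerate}[(a)]
\item If $x\circ(\mA x)=\0$ and $x_1=0$, then $x=\0$.
\item If $\mF$ is solvable, then there is a vector $z$ with $z\circ(\mA z)=\0$ and
$z_1=1$.
\item If $\mF$ is not solvable, then $x_1^2\le81m^2\phi^4\,\|x\circ(\mA x)\|_1$ for all
$x\in\R^m$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf (a)} From $x^\top\mA x=0$ we get $\mF w=\0$. Hence $\mA x=\mK x$ and $w_1=w_m$. By
\eqref{eq:w}, all $|w_i|$ are equal, and $w_1=x_1=0$. So $w=\0$ and $x=\0$.

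{\bf (b)} Choose $\sigma\in\{\pm1\}^m$ with $\mF\sigma=\0$ and $\sigma_1=\sigma_m=1$,
and let $z\coloneqq\mW^{-1}\sigma$. Then $\mA z=\mK z$, and both claims follow from
\eqref{eq:w}.

{\bf (c)} By homogeneity we may assume $\|w\|_\infty=1$, so that $\|x\|_\infty\le1$.
Let $\pi\coloneqq\|x\circ(\mA x)\|_1$. It suffices to show that
$9m\phi^2\sqrt\pi\ge1$, and we may assume $\pi\le1$. Since
$\|\mF w\|_2^2=x^\top\mA x\le\pi$, we have $\|\mF w\|_\infty\le\sqrt\pi$. Thus every
entry of $(\mA-\mK)x=\mW^\top\mF^\top\mF w$ has absolute value at most $\phi\sqrt\pi$.
By \eqref{eq:w},
\[
\sum_{i=1}^m|w_i^2-w_{i-1}^2|=4\|x\circ(\mK x)\|_1\le4\pi+4m\phi\sqrt\pi
\le8m\phi\sqrt\pi\, .
\]
Some $w_j^2$ equals $1$, and so $1-|w_i|\le1-w_i^2\le8m\phi\sqrt\pi$ for every $i$.
Hence there is a $\sigma\in\{\pm1\}^m$ with $\|\sigma-w\|_\infty\le8m\phi\sqrt\pi$. As
$\mF\sigma$ is a nonzero integer vector,
\[
1\le\|\mF\sigma\|_\infty\le\|\mF w\|_\infty+\phi\|\sigma-w\|_\infty
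\le9m\phi^2\sqrt\pi\, .\qedhere
\]
\end{proof}

We next give the block an input signal $u$ and an output signal $v$. The following
lemma is the precise form of the amplification and damping described in the
Introduction.

\begin{lemma}\label{lem:link}
Let $\mF$ be a sign system with $m$ columns, $\mA=\mA(\mF)$, and
$\gamma\ge\gamma_0(\mF)$. For $x\in\R^m$ and $u\in\R$, define
\[
v\coloneqq\frac{x_1}{\gamma^2}\, ,\qquad
y\coloneqq\mA x+\frac1{\gamma^2}\left(\frac v\gamma-u\right)e^1\, ,\qquad
E\coloneqq x^\top y+\frac1\gamma\|x\circ y\|_1\, .
\]
\begin{enumerate}[(a)]
\item We always have $2E\ge v^2/\gamma-\gamma u^2$.
\item If $\mF$ is not solvable, then $2E\ge2\gamma v^2-u^2/\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $x\circ y=x\circ(\mA x)+\rho e^1$ for $\rho\coloneqq v^2/\gamma-uv$. Since
$\mA$ is PSD, $x^\top y\ge\rho$. Part (a) follows from $E\ge\rho$ and
$2uv\le v^2/\gamma+\gamma u^2$.

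For (b), note that $81m^2\phi(\mF)^4\le\gamma^2/3$. Lemma~\ref{lem:block}(c) therefore
gives $\|x\circ(\mA x)\|_1\ge3x_1^2/\gamma^2=3\gamma^2v^2$. Consequently,
\[
E\ge\rho+\frac{3\gamma^2v^2-|\rho|}{\gamma}\ge3\gamma v^2-2|uv|
\ge\gamma v^2-\frac{u^2}{2\gamma}\, .
\]
The second inequality uses
$\rho-|\rho|/\gamma\ge(1-1/\gamma)v^2/\gamma-(1+1/\gamma)|uv|\ge-2|uv|$. The third uses
$2|uv|\le2\gamma v^2+u^2/(2\gamma)$.
\end{proof}

\subsection{Arranging the blocks in a ring}
Let $\mF$ and $\mF'$ be sign systems with $m$ and $m'$ columns. Let $k\ge1$ and
$\gamma\ge\max\{\gamma_0(\mF),\gamma_0(\mF')\}$ be integers. We define a matrix
$\mM=\mM(\mF,\mF',\gamma,k)$ of order $k(m+m'+2)$.

The index set consists of $2k$ single indices, called \emph{terminals}, and $2k$ groups
of indices, called \emph{links}. Both are numbered by $j=0,\dots,2k-1$, taken modulo
$2k$. Link $j$ leads from terminal $j$ to terminal $j+1$. It has $m$ indices and the
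matrix $\mA^{(j)}\coloneqq\mA(\mF)$ if $j<k$, and $m'$ indices and the matrix
$\mA^{(j)}\coloneqq\mA(\mF')$ if $j\ge k$.

For a vector $x$, let $\xi_j$ be its entry at terminal $j$ and $x^{(j)}$ its
restriction to link $j$. Put
\[
v_j\coloneqq\frac{x^{(j-1)}_1}{\gamma^2}\qquad\text{and}\qquad
u_j\coloneqq2\xi_j-v_j\, .
\]
We define $\mM$ by specifying the corresponding parts $\eta_j$ and $y^{(j)}$ of the
vector $\mM x$:
\begin{equation}\label{eq:ring}
\eta_j\coloneqq\xi_j-v_j\, ,\qquad
y^{(j)}\coloneqq\mA^{(j)}x^{(j)}
+\frac1{\gamma^2}\left(\frac{v_{j+1}}\gamma-u_j\right)e^1\, .
\end{equation}
Thus Lemma~\ref{lem:link} applies to link $j$ with $u=u_j$ and $v=v_{j+1}$. At the
terminals, $u_j=\xi_j+\eta_j$ and $v_j=\xi_j-\eta_j$, so
\begin{equation}\label{eq:terminal}
4\xi_j\eta_j=u_j^2-v_j^2\, .
\end{equation}
For example, for $k=1$, with $e$ denoting a first unit vector of the appropriate
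dimension,
\begin{equation}\label{eq:k1}
\mM=\begin{pmatrix}
1&0&0&-\gamma^{-2}e^\top\\
-2\gamma^{-2}e&\mA(\mF)+\gamma^{-5}ee^\top&0&\gamma^{-4}ee^\top\\
0&-\gamma^{-2}e^\top&1&0\\
0&\gamma^{-4}ee^\top&-2\gamma^{-2}e&\mA(\mF')+\gamma^{-5}ee^\top
\end{pmatrix}\, .
\end{equation}
The same values occur as entries for every $k$. For a rescaling $d$, we write $d[j]$
for its entry at terminal $j$.

\begin{proposition}\label{prop:ring}
Let $\mM=\mM(\mF,\mF',\gamma,k)$, and assume that exactly one of $\mF$ and $\mF'$ is
solvable. Then:
\begin{enumerate}[(i)]
\item $\mM$ is a $\Pm$-matrix.
\item $\hks(\mM)\le1/\gamma$.
\item $1+4\hk(\mM)=\gamma^{2k}$.
\item Every improving rescaling $d$ satisfies $d[0]>d[k]$ if $\mF$ is solvable, and
$d[0]<d[k]$ if $\mF'$ is solvable.
\end{enumerate}
\end{proposition}
\begin{proof}
Rotating the ring by $k$ positions exchanges $\mF$ with $\mF'$ and terminal $0$ with
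terminal $k$. We may thus assume that $\mF$ is solvable and $\mF'$ is not.

We first derive one inequality that yields (i), (ii), and the upper bound in (iii).
Define $a_j\coloneqq\gamma^{2|k-j|}$ for $0\le j\le2k$, so that $a_0=a_{2k}$, and let
$b_j\coloneqq\sqrt{a_ja_{j+1}}$ for $0\le j<2k$. Fix any $x$, and let $E_j$ be the
quantity $E$ of Lemma~\ref{lem:link} for link $j$. For $j<k$ we have
$(a_j,a_{j+1})=(\gamma b_j,b_j/\gamma)$, and we use part (a) of that lemma. For
$j\ge k$ we have $(a_j,a_{j+1})=(b_j/\gamma,\gamma b_j)$, and we use part (b). This
gives
\[
2b_jE_j\ge\begin{cases}
a_{j+1}v_{j+1}^2-a_ju_j^2&\text{if }j<k\, ,\\
2a_{j+1}v_{j+1}^2-a_ju_j^2&\text{if }j\ge k\, .
\end{cases}
\]
We add these inequalities, and keep the surplus term $a_{j+1}v_{j+1}^2$ only for
$j=2k-1$. By \eqref{eq:terminal},
\[
2\sum_jb_jE_j\ge a_0v_0^2+\sum_ja_j(v_j^2-u_j^2)=a_0v_0^2-4\sum_ja_j\xi_j\eta_j\, .
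\]
Let $d^*$ be the rescaling equal to $a_j$ at terminal $j$ and to $b_j/2$ throughout
link $j$. Let $\cL$ be the union of the links, and $p\coloneqq x\circ(\mM x)$. After
division by $4$, the last inequality reads
\begin{equation}\label{eq:key}
\sum_id^*_ip_i+\frac1\gamma\sum_{i\in\cL}d^*_i|p_i|\ \ge\ \frac{a_0v_0^2}4\ \ge\ 0\, .
\end{equation}

{\bf (i)} Suppose $p\le\0$. The left-hand side of \eqref{eq:key} is then at most
$(1-1/\gamma)\sum_id^*_ip_i$. Hence $p=\0$ and $v_0=0$; in particular, all $E_j$
vanish. If $v_j=0$, then $u_j=0$ by \eqref{eq:terminal}, and then $v_{j+1}=0$ by
Lemma~\ref{lem:link}(a). Going around the ring, we find $u_j=v_j=0$ for all $j$. It
follows that $\xi_j=0$, $x^{(j)}_1=0$, and $y^{(j)}=\mA^{(j)}x^{(j)}$ for all $j$. Now
Lemma~\ref{lem:block}(a) gives $x=\0$, and Lemma~\ref{lem:P} applies.

{\bf (ii)} By \eqref{eq:key},
$(1-1/\gamma)\|(d^*\circ p)^-\|_1\le(1+1/\gamma)\|(d^*\circ p)^+\|_1$. Thus
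$1+4\hk(\diag{d^*}\mM)\le(\gamma+1)/(\gamma-1)$, which implies
$\hk(\diag{d^*}\mM)\le1/\gamma$.

{\bf (iii) and (iv)} The left-hand side of \eqref{eq:key} has the form $\sum_ic_ip_i$.
Here $c_i=a_j$ at terminal $j$, and $c_i=(1\pm1/\gamma)b_j/2$ on link $j$, depending on
the sign of $p_i$. Since $\gamma\le b_j\le\gamma^{2k-1}$ and $\gamma\ge3$, every $c_i$
lies in $[1,\gamma^{2k}]$. Therefore $\|p^-\|_1\le\gamma^{2k}\|p^+\|_1$, and so
$1+4\hk(\mM)\le\gamma^{2k}$.

To show that this bound is attained, take $z$ from Lemma~\ref{lem:block}(b) for $\mF$.
Set $x^{(j)}\coloneqq\gamma^{j+3}z$ for $j<k$ and $x^{(j)}\coloneqq\0$ for $j\ge k$.
Then $v_j=\gamma^j$ for $1\le j\le k$, and $v_j=0$ at the other terminals. Choose the
$\xi_j$ so that $u_j=\gamma^j$ for $0\le j<k$, and $u_j=0$ at the other terminals. For
$j<k$ we have $v_{j+1}=\gamma u_j$, and hence $y^{(j)}=\mA(\mF)x^{(j)}$ by
\eqref{eq:ring}. So $p$ vanishes on all links. By \eqref{eq:terminal}, the only nonzero
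entries of $p$ are $1/4$ at terminal $0$ and $-\gamma^{2k}/4$ at terminal $k$. Thus,
for every rescaling $d$,
\[
1+4\hk(\diag{d}\mM)\ge\gamma^{2k}\,\frac{d[k]}{d[0]}\, .
\]
The case $d=\1$ completes the proof of (iii). If $d$ is improving, the left-hand side
is less than $\gamma^{2k}$, which proves (iv).
\end{proof}

\section{Hardness of finding an improving rescaling}\label{sec:hard}
A \emph{selector} is an algorithm that receives two Boolean formulas and returns one of
them, such that it returns the satisfiable one whenever exactly one is satisfiable. The
following observation is due to Selman \cite{Selman}; we include the short proof.

\begin{lemma}\label{lem:selector}
Satisfiability of a formula $\psi$ with $r$ variables can be decided in polynomial time
plus $r$ calls to a selector on formulas of size $O(|\psi|)$.
\end{lemma}
\begin{proof}
Let the variables be $X_1,\dots,X_r$. Put $\psi_0\coloneqq\psi$, and let $\psi_i$ be
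the formula that the selector picks from $\psi_{i-1}\wedge X_i$ and
$\psi_{i-1}\wedge\neg X_i$. If $\psi_{i-1}$ is satisfiable, then so is $\psi_i$: either
both candidates are satisfiable, or the selector picks the one that is. Hence $\psi$ is
satisfiable if and only if it is satisfied by the assignment recorded in $\psi_r$.
\end{proof}

Below, we build selectors from algorithms that are correct and fast only on a given
class of matrices. If both formulas or neither are satisfiable, the constructed matrix
may lie outside that class. We therefore stop the algorithm when it exceeds its time
bound, and return an arbitrary formula if it has not produced a rescaling. In these
cases a selector may give either answer.

\mainhard*
\begin{proof}
Given formulas $\psi$ and $\psi'$, let $\mF\coloneqq\mF_\psi$ and
$\mF'\coloneqq\mF_{\psi'}$ be as in Lemma~\ref{lem:encode}. Let $L_0$ be the encoding
length of the block diagonal matrix with blocks $1,\mA(\mF),1,\mA(\mF')$. Put
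\[
\ell\coloneqq L_0+\left\lceil\log_2\max\{\gamma_0(\mF),\gamma_0(\mF')\}\right\rceil\, ,
\qquad\gamma\coloneqq2^\ell\, ,\qquad\mM\coloneqq\mM(\mF,\mF',\gamma,1)\, .
\]
The matrix $\mM$ can be computed in polynomial time and has order
$n=O(|\psi|+|\psi'|)$. By \eqref{eq:k1}, it differs from the block diagonal matrix in
eight entries, each of encoding length $O(\ell)$. Hence $L=\length{\mM}\le\ell/c$ for
an absolute constant $c>0$, that is, $\gamma\ge2^{cL}$.

Suppose that exactly one of the formulas is satisfiable. By
Proposition~\ref{prop:ring}, $\mM$ is a $\Pm$-matrix with
\[
\hk(\mM)=\frac{\gamma^2-1}4\ge\gamma\ge2^{cL}\qquad\text{and}\qquad
\hks(\mM)\le\frac1\gamma\le2^{-cL}\, .
\]
We run the supposed algorithm on $\mM$ and the value $(\gamma^2-1)/4$, and obtain a
rescaling $d$. We return $\psi$ if $d[0]>d[1]$, and $\psi'$ otherwise. By
Proposition~\ref{prop:ring}(iv), this is a selector. If the algorithm runs in
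polynomial time, then Lemma~\ref{lem:selector} gives $\mathrm{P}=\mathrm{NP}$. If it
runs in time $2^{o(n)}\mathrm{poly}(L)$, the same lemma decides 3-SAT instances with
$s$ clauses in time $2^{o(s)}$.
\end{proof}

For the next theorem, we take $\gamma$ polynomially bounded and the ring long, and we
place several rings side by side.

\listhard*
\begin{proof}
Consider $r\ge1$ pairs of formulas $(\psi_i,\psi'_i)$, with sign systems
$(\mF_i,\mF'_i)$ from Lemma~\ref{lem:encode}. Let $\gamma$ be the maximum of $r$,
$\lceil1/\delta\rceil$, and all the values $\gamma_0(\mF_i)$ and $\gamma_0(\mF'_i)$.
Let $k\coloneqq\gamma^{\lceil6/\delta\rceil}$, and let $\mM$ be the block diagonal
matrix with blocks
\[
\gamma^5\,\mM(\mF_i,\mF'_i,\gamma,k)\, ,\qquad i\in[r]\, .
\]
For fixed $\delta$, it can be computed in polynomial time. Each block has order at most
$k\gamma$, so the order $n$ of $\mM$ satisfies $k\le n\le k\gamma^2$. The entries of
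$\mM$ are integers of absolute value at most $\gamma^6\le k^\delta\le n^\delta$. In
particular, $k\ge n/\gamma^2\ge n^{1-\delta}$.

Suppose that each pair contains exactly one satisfiable formula. By
Proposition~\ref{prop:ring} and Lemma~\ref{lem:basic}, $\mM$ is a $\Pm$-matrix with
$\hks(\mM)\le1/\gamma\le\delta$ and $\hk(\mM)=(\gamma^{2k}-1)/4\ge2^k$. Hence
$\mM\in\cC_\delta$. All blocks have the same handicap number, so by
Lemma~\ref{lem:basic}(b), an improving rescaling of $\mM$ is improving for every block.
By Proposition~\ref{prop:ring}(iv), it identifies the satisfiable formula in every
pair.

For $r=1$, an algorithm as in (i) thus yields a polynomial-time selector, and
Lemma~\ref{lem:selector} proves (i).

For (ii), let $\psi$ be a formula in $X_1,\dots,X_r$ with exactly one satisfying
assignment. Use the pairs $(\psi\wedge X_i,\ \psi\wedge\neg X_i)$ for $i\in[r]$; each
contains exactly one satisfiable formula. Decode every rescaling $d$ on the list by
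setting $X_i$ to true if $d[0]>d[k]$ in the $i$-th block, and to false otherwise. Then
test whether this assignment satisfies $\psi$. An improving rescaling decodes to the
satisfying assignment, so we find it with probability at least $1/2$.
Theorem~\ref{thm:VV} gives $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:env}]
For a rational sufficient matrix, the algorithm of \cite{ENV} returns a solution or a
certificate of infeasibility, in time polynomial in the input size and $\hks(\mM)$. For
$\mM\in\cC_\delta$, the LCP has a solution and $\hks(\mM)<1$. The algorithm thus finds
a solution in polynomial time, and the rescalings that it tries form a polynomial-time
computable list. Suppose this list contained an improving rescaling for all but
finitely many $\mM\in\cC_\delta$. In the proof of Theorem~\ref{thm:list}(ii), we may
take $\gamma$, and hence $n$, larger than any given constant. This avoids the
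exceptions and gives $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{A matching rescaling algorithm for $\Pm$-matrices}\label{sec:alg}
In this section, we prove Theorem~\ref{thm:alg}. Fix a $\Pm$-matrix
$\mM\in\Q^{n\times n}$ with $L=\length{\mM}$, and let $B\coloneqq2^{18L}$. For a
rescaling $d$ and $\mD=\diag{d}$, define
\[
\mN(d)\coloneqq\mD^{1/2}\mM\mD^{-1/2}\qquad\text{and}\qquad
\nu(d)\coloneqq\min\{\lambda\ge0\mid\mN(d)+\lambda\mI\text{ is PSD}\}\, .
\]
The matrix $\mN(d)$ has the same principal minors as $\mM$, and
$\hk(\mN(d))=\hk(\mD\mM)$ by Lemma~\ref{lem:basic}(a). For $\lambda\ge0$, we have
$\nu(d)\le\lambda$ if and only if $\mD(\mM+\lambda\mI)$ is PSD. This is the
semidefinite condition of \cite{dKEN} for the shifted matrix $\mM+\lambda\mI$. We show
that $\nu(d)$ estimates the handicap number within a factor $2^{O(L)}$ in the relevant
range, and then minimize $\nu(d)$ approximately.

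Put $\mu_{ij}\coloneqq1+|\mM_{ij}|$. We call $d$ \emph{balanced} if
\begin{equation}\label{eq:balanced}
|\mN(d)_{ij}|\le5\,\mu_{ii}\mu_{jj}\mu_{ij}\mu_{ji}\qquad\text{for all }i,j\in[n]\, .
\end{equation}

\begin{lemma}\label{lem:balanced}
If $d=\1$, or $\hk(\diag{d}\mM)\le1$, or $\nu(d)\le1$, then $d$ is balanced.
\end{lemma}
\begin{proof}
The inequality \eqref{eq:balanced} is clear if $d=\1$ or $i=j$. So let $i\ne j$ and
$\mN=\mN(d)$. In the two remaining cases, $\hk(\mN+t\mI)\le1$ for $t=0$ and $t=1$,
respectively. Put $a\coloneqq\mM_{ii}+t>0$ and $b\coloneqq\mM_{jj}+t>0$, and consider
$x\coloneqq e^j-\frac{\mN_{ij}}{2a}e^i$. The vector $p=x\circ((\mN+t\mI)x)$ is
supported on $\{i,j\}$, with
\[
p_i=-\frac{\mN_{ij}^2}{4a}\qquad\text{and}\qquad
p_j=b-\frac{\mN_{ij}\mN_{ji}}{2a}=b-\frac{\mM_{ij}\mM_{ji}}{2a}\, .
\]
By \eqref{eq:handicap}, $|p_i|\le5|p_j|$. Hence
$\mN_{ij}^2\le20ab+10|\mM_{ij}\mM_{ji}|\le20\mu_{ii}\mu_{jj}\mu_{ij}\mu_{ji}$, which
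implies \eqref{eq:balanced}.
\end{proof}

The auxiliary matrix $\mT$ in the next proof is the one used for LCP error bounds by
Chen and Xiang \cite{CX}.

\begin{lemma}\label{lem:compare}
If $d$ is balanced, then $\|\mN(d)\|_2\le B$ and
\[
\frac{\nu(d)}{4B}\le\hk(\diag{d}\mM)\le\frac{B\,\nu(d)}4\, .
\]
In particular, $\hk(\mM)\le B^2/4$.
\end{lemma}
\begin{proof}
Let $\mN=\mN(d)$. By \eqref{eq:length} and \eqref{eq:balanced},
$\|\mN\|_2\le5n2^{4L}\le B$. Take $x\ne\0$, and let $y\coloneqq\mN x$ and
$\pi\coloneqq\|(x\circ y)^+\|_1$. We claim that
\begin{equation}\label{eq:pi}
\|x\|_2^2/B\le\pi\le B\|x\|_2^2\, .
\end{equation}
The upper bound follows from the Cauchy--Schwarz inequality. For the lower bound,
choose $\theta_i\in[0,1]$ with $|\theta_ix_i+(1-\theta_i)y_i|\le\sqrt\pi$ for each $i$.
This is possible: if $x_iy_i\le0$, then $0$ lies between $x_i$ and $y_i$, and otherwise
$\min\{|x_i|,|y_i|\}\le\sqrt\pi$. The matrix
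$\mT\coloneqq\diag{\theta}+\diag{\1-\theta}\mN$ then satisfies
$\|\mT x\|_\infty\le\sqrt\pi$.

By multilinearity in the rows, $\det\mT$ is a convex combination of the principal
minors of $\mN$, including the empty minor $1$. So $\det\mT\ge2^{-L}$. The entries of
$\mT$ also obey the bounds in \eqref{eq:balanced}. Multiply these bounds over positions
$(i,j)$ in distinct rows and distinct columns. By \eqref{eq:length}, each of the four
products $\prod\mu_{ii}$, $\prod\mu_{jj}$, $\prod\mu_{ij}$, $\prod\mu_{ji}$ is at most
$2^L$. Hence every cofactor of $\mT$ has absolute value at most $(n-1)!\,5^n2^{4L}$,
and Cramer's rule gives $\|x\|_\infty\le n!\,5^n2^{5L}\sqrt\pi$. Using $n^2\le L$, we
obtain
\[
\|x\|_2^2\le n\,(n!)^2\,25^n\,2^{10L}\,\pi\le2^{L+2L+5L+10L}\,\pi=B\pi\, .
\]
This proves \eqref{eq:pi}.

Condition \eqref{eq:handicap} for $\mN$ and $x$ can be written as
$x^\top\mN x\ge-4\kappa\pi$. The two claimed inequalities now follow from
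\[
x^\top\mN x\ge-4\hk(\mN)\pi\ge-4B\hk(\mN)\|x\|_2^2\qquad\text{and}\qquad
x^\top\mN x\ge-\nu(d)\|x\|_2^2\ge-B\nu(d)\pi\, .
\]
The last statement is the case $d=\1$, since $\nu(\1)\le\|\mM\|_2\le B$.
\end{proof}

For $\lambda\in(0,1]$, let $S_\lambda\coloneqq(8nB^2/\lambda)^2$, and define the closed
convex set
\[
\cK_\lambda\coloneqq\left\{d\in[1,S_\lambda^n+1]^n\ \middle|\
\diag{d}(\mM+\lambda\mI)\text{ is PSD}\right\}\, .
\]
To find a ball in this set, we shorten the large gaps between the entries of a
rescaling, as is done in \cite[Section 5]{ENV}.

\begin{lemma}\label{lem:ball}
Let $\lambda\in(0,1]$. If $\nu(d)\le\lambda/2$ for some rescaling $d$, then
$\cK_\lambda$ contains a ball of radius $1$.
\end{lemma}
\begin{proof}
Write $S=S_\lambda$, and order the indices so that $d_1\le\dots\le d_n$. By
Lemmas~\ref{lem:balanced} and~\ref{lem:compare}, all entries of $\mM$ and $\mN(d)$ have
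absolute value at most $B$. Define $\bar d$ by $\bar d_1\coloneqq S$ and
$\bar d_{i+1}/\bar d_i\coloneqq\min\{d_{i+1}/d_i,S\}$. Then $\bar d\in[S,S^n]^n$.

For $i<j$, the ratios $d_j/d_i$ and $\bar d_j/\bar d_i$ are either equal or both at
least $S$. In the first case, $\mN(d)$ and $\mN(\bar d)$ agree in positions $(i,j)$ and
$(j,i)$. In the second case, $\mM_{ji}=0$, since otherwise
$|\mN(d)_{ji}|\ge2^{-L}\sqrt S>B$. Moreover, $\mN(d)_{ij}$ and $\mN(\bar d)_{ij}$ then
have the same sign and absolute value at most $B/\sqrt S\le\lambda/(8n)$. So the
entries of $\mN(\bar d)$ have absolute value at most $B$, and they differ from those of
$\mN(d)$ by at most $\lambda/(8n)$.

Now let $\|d'-\bar d\|_2\le1$. Then $d'\in[1,S^n+1]^n$ and
$|d'_i/\bar d_i-1|\le1/S$ for all $i$. Passing from $\mN(\bar d)$ to $\mN(d')$
multiplies each entry by a factor in $[1-2/S,1+2/S]$, and so changes it by at most
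$2B/S\le\lambda/(8n)$. Altogether, $\|\mN(d')-\mN(d)\|_2\le\lambda/4$. Hence
$\nu(d')\le\lambda$, and $d'\in\cK_\lambda$.
\end{proof}

\paragraph{The Ellipsoid Method}
We use the following standard result \cite[Chapter 3]{GLS}. Suppose a closed convex
subset of $[0,R]^n$ has a polynomial-time strong separation algorithm. Then, in time
polynomial in $n$, $\log R$, and the size of the description of the set, one can either
find a rational point in the set or conclude that it contains no ball of radius $1$.

For rational $\lambda$, the set $\cK_\lambda$ has such a separation algorithm. The box
constraints are checked directly. Gaussian elimination on the symmetric part of
$\diag{d}(\mM+\lambda\mI)$ either shows that this matrix is PSD, or finds a rational
$x$ with $\sum_id_ix_i((\mM+\lambda\mI)x)_i<0$. In the latter case, $x$ gives a linear
inequality that is valid for $\cK_\lambda$ and violated by $d$.

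\approxalg*
\begin{proof}
Let $h$ be the least integer with $2^{-h}B\le\varepsilon$. Run the Ellipsoid Method on
$\cK_\lambda$ for $\lambda=2^{-h},2^{-h+1},\dots,1$, in this order. Return the first
point $d$ found, or $d=\1$ if all runs fail. This takes polynomial time.

Let $\nu^\star\coloneqq\min\{1,\inf_{d'}\nu(d')\}$. By Lemma~\ref{lem:ball}, a failure
for the value $\lambda$ implies $\nu^\star\ge\lambda/2$. The returned rescaling is
balanced by Lemma~\ref{lem:balanced}, so Lemma~\ref{lem:compare} applies to it. There
are three cases.
\begin{itemize}
\item If the first run succeeds, then $\hk(\diag{d}\mM)\le2^{-h}B/4\le\varepsilon$.
\item If the first success occurs at some $\lambda>2^{-h}$, then the run for
$\lambda/2$ failed. Hence $\hk(\diag{d}\mM)\le B\lambda/4\le B\nu^\star$.
\item If all runs fail, then $\nu^\star\ge1/2$, and
$\hk(\mM)\le B^2/4\le B^2\nu^\star$.
\end{itemize}
Finally, $\nu^\star\le4B\hks(\mM)$. This is trivial if $\hks(\mM)\ge1$. Otherwise, it
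follows by applying Lemmas~\ref{lem:balanced} and~\ref{lem:compare} to rescalings whose
handicap numbers are at most $1$ and tend to $\hks(\mM)$. In all cases,
$\hk(\diag{d}\mM)\le\max\{\varepsilon,4B^3\hks(\mM)\}$, and $4B^3\le2^{56L}$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
By \cite{ENV}, the existence of a good rescaling is enough to solve an LCP in
polynomial time. We have shown that, unless $\mathrm{P}=\mathrm{NP}$, this result
cannot be strengthened to finding such a rescaling, or even an improving one. For
$\Pm$-matrices, the transition between the hard and the easy promises on $\hks(\mM)$
occurs at $2^{-\Theta(L)}$. Our results do not rule out the more direct IPA with
dependence on $\hks(\mM)$ that is asked for in \cite{ENV}. They do show that, unless
$\mathrm{NP}=\mathrm{RP}$, the analysis of such an algorithm cannot rely on its
learning a rescaling with small handicap number along the way.

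Theorem~\ref{thm:alg} is proved only for $\Pm$-matrices, since the lower bound in
\eqref{eq:pi} fails for all other matrices. We do not know whether the same guarantee
can be achieved for every sufficient matrix, or whether Theorem~\ref{thm:list}(ii)
holds for deterministic algorithms under the assumption $\mathrm{P}\ne\mathrm{NP}$
alone. It would also be useful to find natural classes of sufficient matrices for which
near-optimal rescalings can be computed efficiently.

\begin{thebibliography}{99}

\bibitem{CX}
X.~Chen and S.~Xiang.
Computation of error bounds for P-matrix linear complementarity problems.
\emph{Mathematical Programming}, 106:513--525, 2006.

\bibitem{CPS}
R.~W. Cottle, J.-S. Pang, and R.~E. Stone.
\emph{The Linear Complementarity Problem}. SIAM, 2009.

\bibitem{Coxson}
G.~E. Coxson.
The P-matrix problem is co-NP-complete.
\emph{Mathematical Programming}, 64:173--178, 1994.

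\bibitem{DHNV}
D.~Dadush, S.~Huiberts, B.~Natura, and L.~A. V\'egh.
A scaling-invariant algorithm for linear programming whose running time depends only on
the constraint matrix.
\emph{Mathematical Programming}, 204:135--206, 2024. arXiv:1912.06252.

\bibitem{dKEN}
E.~de Klerk and M.~E.-Nagy.
On the complexity of computing the handicap of a sufficient matrix.
\emph{Mathematical Programming}, 129:383--402, 2011.

\bibitem{ENV}
M.~E.-Nagy and L.~A. V\'egh.
Handicap reduction for linear complementarity problems.
arXiv:2605.10701, 2026.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63:512--530, 2001.

\bibitem{KMNY}
M.~Kojima, N.~Megiddo, T.~Noma, and A.~Yoshise.
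\emph{A Unified Approach to Interior Point Algorithms for Linear Complementarity
Problems}. Lecture Notes in Computer Science 538. Springer, 1991.

\bibitem{MVV}
H.~Ma, L.~A. V\'egh, and A.~Vladu.
Newton steps are faster for linear complementarity problems.
arXiv:2611.07815, 2026.

\bibitem{Rump}
S.~M. Rump.
Theorems of Perron--Frobenius type for matrices without sign restrictions.
\emph{Linear Algebra and its Applications}, 266:1--42, 1997.

\bibitem{Selman}
A.~L. Selman.
P-selective sets, tally languages, and the behavior of polynomial time reducibilities
on NP.
\emph{Mathematical Systems Theory}, 13:55--65, 1979.

\bibitem{Tseng}
P.~Tseng.
Co-NP-completeness of some matrix classification problems.
\emph{Mathematical Programming}, 88:183--192, 2000.

\bibitem{Tuncel}
L.~Tun\c{c}el.
Approximating the complexity measure of Vavasis--Ye algorithm is NP-hard.
\emph{Mathematical Programming}, 86:219--223, 1999.

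\bibitem{Valiaho}
H.~V\"aliaho.
$P_*$-matrices are just sufficient.
\emph{Linear Algebra and its Applications}, 239:103--108, 1996.

\bibitem{VV}
L.~G. Valiant and V.~V. Vazirani.
NP is as easy as detecting unique solutions.
\emph{Theoretical Computer Science}, 47:85--93, 1986.

\bibitem{Zames}
G.~Zames.
On the input-output stability of time-varying nonlinear feedback systems, Part I.
\emph{IEEE Transactions on Automatic Control}, 11:228--238, 1966.

\end{thebibliography}
\end{document}
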